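\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\F{\mathbb F}
\def\E{\mathbb E}
\def\W{\mathcal W}
\def\HH{\mathcal H}
\def\cS{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{ntr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\lift}{lift}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Typical minimal matrices]{Typical minimal matrices, multiplicity of the extreme eigenvalues and semi-definite programming}
\author{Claude}
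\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve asymptotically the problem of best approximation, in operator norm, of a Gaussian self-adjoint $n\times n$ matrix by a subspace with $m\le n^{2-\varepsilon}$ parameters. The subspace is arbitrary, except that it contains the identity and satisfies one spreading condition. The extreme eigenvalues of the resulting minimal matrices undergo a transition at $m\asymp n^{1/3}$. They are simple below this threshold. At the threshold their multiplicity has a limit law given by the Airy process. Above it the multiplicity is $(c+o(1))\,m^{3/5}n^{-1/5}$, with an explicit constant that does not depend on the subspace.

We also obtain asymptotic formulas for the distance, for the best approximant and for the solutions of the dual semi-definite problem.
\end{abstract}

\section{Introduction and preliminaries}

Let $\HH_n$ be the real space of self-adjoint $n\times n$ matrices over $\F=\R$ (we put $\beta=1$) or $\F=\C$ ($\beta=2$), and let $\W\subset\HH_n$ be a subspace that contains the identity. A matrix $B\in\HH_n$ is \emph{minimal} if $\|B\|\le\|B+W\|$ for every $W\in\W$. Each class $A+\W$ contains minimal matrices, and their norm is $\dist(A,\W)$. When $\W$ comes from a C$^*$-subalgebra they generate the short curves of a generalized flag manifold \cite{dmr}.

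For the diagonal matrices, Bottazzi and Varela \cite{BV} connected the characterization in \cite{alrv} with Overton's semi-definite formulation \cite{overton}. They identified the subdifferential of an extreme eigenvalue with the moment of its eigenspace, so that minimality means that two moments intersect. They later extended this to subalgebras and to arbitrary subspaces \cite{BV2,BV3}.

These criteria take the two extreme eigenspaces as data. They do not tell how large the eigenspaces are, nor how to find the best approximant. Formulas for the latter are known in special cases, such as $3\times3$ matrices \cite{KV} and rank one operators \cite{BV}. If $\W$ has $m$ parameters, Pataki's theorem \cite{pataki} gives a dual solution of rank $O(\sqrt m)$, but it does not say what happens typically.

Here we answer these questions for a Gaussian matrix $A$, that is, for a uniformly distributed direction in $\HH_n$. Under a spreading condition on $\W$, the multiplicities depend asymptotically only on $m$ and $n$. The extreme eigenvalues are simple for $m\ll n^{1/3}$, and they start to coalesce at $m\asymp n^{1/3}$ according to an explicit law. For $n^{1/3}\ll m\le n^{2-\varepsilon}$,
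\[
\text{multiplicity}\sim\frac{2}{3\pi}\Big(\frac{15\pi}{8\beta}\Big)^{3/5}\frac{m^{3/5}}{n^{1/5}},\qquad
2-\dist(A,\W)\sim\frac57\Big(\frac{15\pi m}{8\beta n^2}\Big)^{2/5}.
\]
To first order, the best approximant is obtained by thresholding the spectrum of $A$, projecting onto $\W$ and multiplying by $\dim\HH_n/\dim\W$ (see \eqref{D0} and Theorem \ref{main}).

The closest earlier work concerns the Max-Cut relaxation, where only the largest eigenvalue is minimized and $\W$ is the diagonal. Hastings \cite{hastings} predicted that its solution has rank of order $n^{2/5}$, which agrees with our exponent at $m=n$. Aspelmeier and Moore \cite{AM} explained this by a balance between two corrections to the spectral edge, and the same balance appears in Remark \ref{heur}. The leading order of the value is in \cite{MS}, and rigorous results on the rank are in \cite{BN,ORS}. For programs whose constraints are themselves Gaussian, an exact integral formula for the law of the rank is given in \cite{AB}. To our knowledge, neither the law for general deterministic subspaces nor the transition at $n^{1/3}$ was known.

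The paper has four further sections. Section \ref{sec sdp} states the semi-definite problem and the results. Section \ref{sec moment} studies the moment map of a random subspace. Its main point is that every matrix on that subspace is the compression of an element of $\W$ with small operator norm. Section \ref{sec almost} uses this to construct an almost minimal matrix. Section \ref{sec proofs} compares it with the true minimal matrices.

We now fix the notation. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. On square matrices $\ntr$ is the normalized trace, $\langle X,Y\rangle=\ntr(X^*Y)$ and $|X|=\langle X,X\rangle^{1/2}$ (a number, not the modulus). The positive and negative parts of $X$ are $X^+$ and $X^-$. Scalars are identified with multiples of $I$. A \emph{frame} is a matrix with orthonormal columns. A \emph{Gaussian matrix} with $N$ rows has independent centered $\F$-Gaussian entries of variance $1/N$.

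We write $X\prec Y$ if, for all $\delta,p>0$ and large $n$, we have $X\le n^\delta Y$ outside an event of probability $n^{-p}$. When such a bound is stated \emph{for all} values of a parameter, the event is the same for all of them. In the proofs, $O(Y)$ denotes a number or a matrix whose norm is $\prec Y$.

\section{The semi-definite problem and its typical solution}\label{sec sdp}

Let $\W_0$ be the traceless part of $\W$, let $m=\dim\W_0\ge1$, and let $W_1,\dots,W_m$ be an orthonormal basis of $\W_0$ for $\langle\cdot,\cdot\rangle$. The matrix $\frac1m\sum_aW_a^2$ does not depend on the basis, and its normalized trace is $1$.

\begin{definition}
A sequence of subspaces $\W=\W(n)$ is spread if $\|\frac1m\sum_aW_a^2\|\le n^{o(1)}$.
\end{definition}

\begin{example}
The following subspaces are spread.
\begin{enumerate}
\item The self-adjoint part of $\bigoplus_iM_{d_i}(\F)\otimes I_{r_i}$, if the ratios $d_i/r_i$ agree up to a factor $n^{o(1)}$. This includes the diagonal matrices.
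\item The matrices supported on the diagonal and on the edges of a graph whose maximum degree is at most $n^{o(1)}$ times one plus its average degree. These are matrix completion problems.
\item The span of $I$ and any set of tensor products of Pauli matrices.
\end{enumerate}
\end{example}

The minimal matrices in $A+\W$ are the solutions of
\[
\min\{t:\ -t\le A+W\le t,\ W\in\W\}.
\]
Up to adding a scalar, they are the matrices $A+D^\star$, where $D^\star$ minimizes
\[
f(D)=\sum_{\sigma=\pm}\lambda_{\max}\big(\sigma(A+D)\big),\qquad D\in\W_0 .
\]
Also $\dist(A,\W)=f(D^\star)/2$. Let $\cS_\sigma$ be the eigenspace of the largest eigenvalue of $\sigma(A+D^\star)$. The condition $0\in\partial f(D^\star)$ says that the moments of $\cS_+$ and $\cS_-$ intersect \cite{BV,BV3}. That is, there are density matrices $Y_\sigma$ with
\begin{equation}\label{witness}
\ran Y_\sigma\subset\cS_\sigma,\qquad \tr\big((Y_+-Y_-)W\big)=0\quad\text{for all }W\in\W .
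\end{equation}
We call such a pair a \emph{witness}.

From now on $A$ has density proportional to $\exp(-\beta n\tr A^2/4)$, so its spectrum is close to $[-2,2]$. Let $a_1^\sigma\le a_2^\sigma\le\cdots$ be the eigenvalues of $2-\sigma A$. Define
\[
\theta=\frac{m}{2\beta n},\qquad T_\sigma=(\sigma A-2+\mu_\sigma)^+,
\]
where $\mu_\sigma$ is the unique number such that $\tr T_\sigma=\sum_j(\mu_\sigma-a_j^\sigma)^+=\theta$. With $\Pi$ the orthogonal projection onto $\W_0$, put
\begin{equation}\label{D0}
D_0=-\frac{\beta n^2}{2m}\,\Pi(T_+-T_-).
\end{equation}
Finally, let $\chi_1<\chi_2<\cdots$ be the limit in law of the points $n^{2/3}a_j^\sigma$, which is the reflected Airy$_\beta$ process \cite{RRV}.

\begin{theorem}\label{main}
Let $\W$ be spread and $m\le n^{2-\varepsilon}$ for some fixed $\varepsilon>0$. With probability tending to one, the following hold for all minimizers $D^\star$ and both signs $\sigma$.
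\begin{enumerate}
\item If $m/n^{1/3}\to0$, then $\dim\cS_\sigma=1$.
\item If $m/n^{1/3}\to x\in(0,\infty)$, then $\dim\cS_\sigma=\operatorname{rank}T_\sigma$. This number converges in law to
\[
\max\Big\{r\ge1:\ \sum_{j<r}(\chi_r-\chi_j)<\frac{x}{2\beta}\Big\}.
\]
\item If $m/n^{1/3}\to\infty$ and $\mu=\big(15\pi m/(8\beta n^2)\big)^{2/5}$, then
\[
\dim\cS_\sigma=(1+o(1))\frac{2}{3\pi}\,n\mu^{3/2},\qquad \dist(A,\W)=2-\Big(\frac57+o(1)\Big)\mu .
\]
Moreover $|D^\star-D_0|=o(|D_0|)$. Every witness satisfies $\|Y_\sigma-T_\sigma/\theta\|_1=o(1)$ and $\operatorname{rank}Y_\sigma=(1+o(1))\dim\cS_\sigma$.
\end{enumerate}
\end{theorem}

For instance, a typical complex Hermitian matrix is at distance about $2-1.100\,n^{-2/5}$ from the diagonal matrices, and both extreme eigenvalues of its minimal matrices have multiplicity about $0.406\,n^{2/5}$. In case (3) the multiplicity is smaller than Pataki's $\sqrt m$ by a factor of order $(m/n^2)^{1/10}$.

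Most of Theorem \ref{main} follows from a quantitative statement. Its natural scales are
\[
s=(m/n^2)^{2/5},\qquad k=ns^{3/2}=m^{3/5}n^{-1/5},\qquad\text{so that }\ \theta\asymp ks .
\]

\begin{theorem}\label{quant}
Let $\W$ be spread, $n^{1/3-o(1)}\le m\le n^{2-\varepsilon}$, and $c_0=1/2000$. Put $h=\frac1{4\theta}\tr(T_+^2+T_-^2)$. With probability tending to one, every minimizer and every witness satisfy:
\begin{enumerate}
\item[a)] $\big|\dist(A,\W)-2+\frac12(\mu_++\mu_-)-h\big|\le s^{1+c_0}$;
\item[b)] $|D^\star-D_0|\le s^{1/2+c_0}$ and $\big||D_0|^2-h\big|\le s^{1+c_0}$;
\item[c)] $\dim\cS_\sigma\le\#\{j:\ a_j^\sigma\le\mu_\sigma+s^{1+c_0}\}+s^{c_0}k$;
\item[d)] $\|Y_\sigma-T_\sigma/\theta\|_1\le s^{c_0}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{heur}
Here is the heuristic behind the formulas. To first order, $D_0$ subtracts $T_\sigma$ from $\sigma A$, which flattens the top of the spectrum at height $2-\mu_\sigma$. To second order, it pushes both edges outwards by $|D_0|^2\approx h$. Minimizing $-\frac12(\mu_++\mu_-)+h$ gives $\tr T_\sigma=\theta$.

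This first approximation is too rough to control a multiplicity. The set of eigenvalues that matter has size $k=ns^{3/2}$, so we will locate $D^\star$ with a squared error $o(s^{3/2})$, while $|D^\star|^2$ is of order $s$.
\end{remark}

\section{The moment map of a random subspace}\label{sec moment}

For $Y\in\HH_n$ put $\xi(Y)=\sum_a\tr(YW_a)W_a=n\Pi(Y)$. Then $\langle\xi(Y),B\rangle=\tr(YB)$ for $B\in\W_0$. The moment of a subspace is the image under $\xi$ of the density matrices supported on it. For a square matrix $M$ define
\[
\tn M=\theta^{-1/2}\|M\|_2+\|M\| .
\]

We use three standard tools; see \cite{vershynin,meckes} for the first two.

\emph{Concentration.} Consider a Gaussian matrix or a Haar frame with $n$ rows and $r\le n/2$ columns. A $1$-Lipschitz function of it (for $\|\cdot\|_2$) is within $C\sqrt{t/n}$ of its mean with probability at least $1-2e^{-t}$. A Gaussian matrix factors as $\Gamma=US$, where $U$ is a Haar frame and $S=(\Gamma^*\Gamma)^{1/2}$ is independent of $U$. We have $\|S-I\|\prec\sqrt{r/n}$, and $\|S^{-1}\|\le4$ outside an event of exponentially small probability.

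\emph{Hanson--Wright inequality.} If $\tr B=0$ and $t\ge1$, then with probability at least $1-Ce^{-t}$,
\begin{equation}\label{HW0}
|\tr(M\Gamma^*B\Gamma)|\le\tfrac Cn\big(\sqrt t\,\|B\|_2\|M\|_2+t\|B\|\|M\|\big).
\end{equation}
By a net argument, for a Haar frame $X$ with $N$ rows and $r\le t$ columns and any $B$, with the same probability,
\begin{equation}\label{HW}
\|X^*BX-\ntr B\|\le C\big(\sqrt{t/N}\,|B|+(t/N)\|B\|\big).
\end{equation}
In particular $\|X^*BX\|\le C(\ntr B+(t/N)\|B\|)$ if $B\ge0$.

\emph{Noncommutative Khintchine inequality of order two} \cite{HP,BLNV}. For independent standard $\F$-Gaussians $g_i$ and matrices $C_{ij}$ of size polynomial in $n$,
\begin{equation}\label{KH}
\Big\|\sum_{i,j}(\bar g_ig_j-\delta_{ij})C_{ij}\Big\|\prec
\Big\|\sum C_{ij}^*C_{ij}\Big\|^{\frac12}+\Big\|\sum C_{ij}C_{ij}^*\Big\|^{\frac12}+\big\|[C_{ij}]\big\|+\big\|[C_{ji}]\big\| .
\end{equation}

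\begin{lemma}\label{chaos}
Let $\W$ be spread, $\Gamma$ an $n\times r$ Gaussian matrix with $r\le n$, and $M\in\HH_r$ fixed.
\begin{enumerate}
\item[a)] $\|\xi(\Gamma M\Gamma^*)\|\prec\theta\tn M$.
\item[b)] $\big|\tr(M\Gamma^*B^2\Gamma)-|B|^2\tr M\big|\prec\theta\tn M\,|B|^2$ for all $B\in\W$. In particular $\|B\Gamma\|_2^2\prec(r+\theta)|B|^2$.
\item[c)] Let $X_j$ be the first $j$ columns of $\Gamma$, or of a Haar unitary over $\F$. Then $\|X_j^*BX_l\|_2^2\prec(\theta+jl/n)|B|^2$ for all $B\in\W_0$ and all $j,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
By invariance we may take $M$ diagonal. Write $\Gamma_{xp}=g_{xp}/\sqrt n$ and $w=\|I+\sum W_a^2\|$, so $w/n\prec\theta$. In each case we bound the four terms of \eqref{KH}.

a) The coefficient of $\bar g_{xp}g_{yp}$ is $\frac1nM_{pp}\sum_a(W_a)_{xy}W_a$. The first two terms are at most $\|M\|_2\sqrt{w/n}$. The others are $\|M\|/n$ times $\|\sum W_a\otimes W_a\|$ and $\|\sum W_a^t\otimes W_a\|$. Both norms are at most $w$ by Cauchy--Schwarz.

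b) Adjoin $I$ to the basis, and consider the matrix with entries $\tr(M\Gamma^*W_aW_b\Gamma)-\delta_{ab}\tr M$. Its coefficients are $\frac1nM_{pp}[(W_aW_b)_{xy}]_{a,b}$. Since $\sum_a\|W_aB\|_2^2\le wn|B|^2$, the first two terms are at most $\|M\|_2\sqrt{w/n}$. The others are $\|M\|/n$ times the norms of the block matrices $[W_aW_b]_{a,b}$ and $[W_bW_a]_{a,b}$. These are again at most $w$.

c) In the Gaussian case, the coefficient of $\bar g_{xp}g_{yp'}$ in the linear map $B\mapsto X_j^*BX_l$ is the map $B\mapsto\frac1nB_{xy}e_pe_{p'}^*$. The four terms are at most $\sqrt{jl/n}$, $\sqrt{m/n}$, $\sqrt{jw}/n$ and $\sqrt{lw}/n$.

If $j,l\le n/2$, the Gram--Schmidt process multiplies $X_j$ and $X_l$ on the right by matrices of norm at most $4$. This gives the Haar case. If only $j>n/2$, use the bound for $\|BX_l\|_2$ from b), and similarly for $l$. If both exceed $n/2$, the claim is trivial.
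\end{proof}

Until the end of the proof of Theorem \ref{quant} we assume its hypotheses and use the parameters
\begin{gather*}
\gamma=\tfrac1{100},\qquad \eta=s^{1-\gamma},\qquad K=\lceil n\eta^{3/2}\rceil,\qquad \omega=s^{-3\gamma/2}\asymp K/k,\\
\epsilon=s^{1/4-3\gamma/2}\asymp K/\sqrt m,\qquad \zeta=s^{1/4+\gamma/4}=s^{1/2}\eta^{-1/4},\qquad q=s^{3/2+\gamma/4}.
\end{gather*}
Both $1/s$ and $K$ exceed a fixed positive power of $n$. Also $K/\theta\asymp\omega/s$ and $\sqrt{K/n}\le\epsilon$. By Lemma \ref{chaos}, if $X$ is a Gaussian matrix or a Haar frame with at most $3K$ columns, then
\begin{equation}\label{unif}
\|BX\|_2\prec\sqrt K\,|B|\ \ (B\in\W),\qquad \|X^*BX\|_2\prec\sqrt\theta\,|B|\ \ (B\in\W_0).
\end{equation}
By duality, $|\xi(XMX^*)|\prec\sqrt\theta\,\|M\|_2$ for all self-adjoint $M$.

\begin{lemma}\label{net}
Let $X$ be a Haar frame with at most $3K$ columns. Let $B=B(D,D')$ be a nonrandom matrix function of $D,D'\in\W$, with $\|D\|,\|D'\|\le100$, whose Lipschitz constant is polynomial in $n$. Then for all $D,D'$,
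\[
\tn{X^*BX-\ntr B}\prec\|B\|,\qquad \tfrac1K\|X^*BX-\ntr B\|_1\prec\sqrt s\,|B|+s\|B\| ,
\]
up to additive errors $n^{-10}$, which we omit from now on.
\end{lemma}

\begin{proof}
It suffices to consider a net of $\exp(Cm\log n)$ pairs, so we take $t=m\log^2n$. The function $\|X^*BX-\ntr B\|_2$ is $2\|B\|$-Lipschitz in $X$, and its mean is at most $CK|B|/\sqrt n\le C\sqrt\theta\,\|B\|$. Concentration gives the first bound.

For the second, apply \eqref{HW0} to $B-\ntr B$ and to a net of $\exp(CK^2)\le\exp(Cm)$ contractions $M$. Then use $\theta/K\le Cs$ and $X=\Gamma S^{-1}$.
\end{proof}

Now let $\Gamma=US$ be an $n\times2K$ Gaussian matrix. For $M\in\HH_{2K}$ put
\[
\Lambda(M)=\frac1{4\theta}\,\xi(\Gamma M\Gamma^*).
\]
The next lemma shows that $\Lambda$ is an approximate right inverse of the compression map.

\begin{lemma}\label{fixed}
For fixed $M$,
\[
\|\Gamma^*\Lambda(M)\Gamma-M\|\prec\epsilon\|M\|,\qquad \E\|\Gamma^*\Lambda(M)\Gamma-M\|_2^2\le n^{o(1)}\epsilon^2\|M\|_2^2 .
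\]
\end{lemma}

\begin{proof}
Put $F=\Gamma^*\Lambda(M)\Gamma$. Wick's formula gives $\E[\tr(M\Gamma^*W_a\Gamma)\,\Gamma^*W_a\Gamma]=\frac2{\beta n}M$. Hence $\E F=M$.

Fix $\delta>0$. Let $\Omega$ be the set where $\|\Gamma\|\le2$ and \eqref{unif} holds with the factor $n^\delta$. Let $\Omega_M\subset\Omega$ be the subset where also $\|\Lambda(M)\|\le n^\delta\tn M$. Take $\Gamma,\Gamma'\in\Omega$ with $d=\|\Gamma-\Gamma'\|_2$, and mark with a prime the objects built from $\Gamma'$. Then
\begin{equation}\label{lip}
|\Lambda(M)-\Lambda'(M)|=\frac1{4\theta}\sup_{B\in\W_0,\,|B|\le1}\big|\tr M(\Gamma^*B\Gamma-\Gamma'^*B\Gamma')\big|\le n^\delta\theta^{-1}\sqrt K\,\|M\|\,d .
\end{equation}
If $\Gamma'\in\Omega_M$, it follows that
\[
\|F-F'\|_2\le n^\delta\sqrt\theta\,|\Lambda(M)-\Lambda'(M)|+4\|\Lambda'(M)\|d\le Cn^{2\delta}\sqrt{K/\theta}\,\|M\|\,d .
\]

For a unit vector $v$, extend $v^*Fv$ from $\Omega_M$ to all matrices with this Lipschitz constant. This changes its mean negligibly, because $F$ is a polynomial and the complement of $\Omega_M$ has superpolynomially small probability by Lemma \ref{chaos}. Concentration and a net of $\exp(CK)$ vectors give $\|F-M\|\prec\sqrt{K/\theta}\sqrt{K/n}\,\|M\|\asymp\epsilon\|M\|$.

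The quadratic form $M\mapsto\E\|F-M\|_2^2$ is invariant under unitary conjugation, and the traceless matrices form an irreducible representation. So it suffices to prove the second bound for $M=I$ and $M=I_K\oplus(-I_K)$. For these it follows from the first.
\end{proof}

The following is a matrix form of Kashin's representation. The final iteration in its proof is modelled on \cite{LV}.

\begin{proposition}\label{kashin}
For all $M\in\HH_{2K}$ there is $\Delta\in\W_0$ such that
\[
U^*\Delta U=M,\qquad \|\Delta\|\prec\tn M,\qquad |\Delta-\Lambda(M)|\prec\epsilon\,\theta^{-1/2}\|M\|_2 .
\]
\end{proposition}

\begin{proof}
First fix a contraction $M$ of rank at most $r$. By Lemma \ref{fixed}, the part of $\Omega_M$ where $\|F-M\|_2\le n^\delta\epsilon\sqrt r$ has probability at least $1/2$. By concentration it contains a point $\Gamma'$ with $d\le C\sqrt{Kr/n}\log n$, except with probability $\exp(-Kr\log^2n)$. These contractions have an $n^{-10}$-net of size $\exp(CKr\log n)$, so we may treat all of them at once.

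Take $\Delta=\Lambda'(M)$. Then $\|\Delta\|\prec1+\sqrt{r/\theta}$. For $\Gamma\in\Omega$, \eqref{lip} gives $|\Delta-\Lambda(M)|\prec\epsilon\sqrt{r/\theta}$. Moreover,
\[
\|\Gamma^*\Delta\Gamma-M\|_2\prec\epsilon\sqrt r+\|\Delta\|d\prec\epsilon\sqrt r .
\]
The same bound holds with $U$ in place of $\Gamma$, because $\|S-I\|\prec\epsilon$.

For general $M$, order the eigenvalues by decreasing modulus and group them dyadically. This gives $M=\sum_rM_r$ with $\operatorname{rank}M_r\le r$ and $\|M_r\|\le\min(\|M\|,\|M\|_2/\sqrt r)$. Adding the $O(\log n)$ corresponding elements we obtain $\Delta$ with the two required estimates. Its residual $M^{(1)}=M-U^*\Delta U$ satisfies
\[
\|M^{(1)}\|_2\prec\epsilon\|M\|_2,\qquad \|M^{(1)}\|\prec\tn M .
\]

Now iterate. The $j$-th residual has $\|M^{(j)}\|_2\le\epsilon^{j/2}\|M\|_2$. For any bounded number of steps, $\tn{M^{(j)}}\prec\tn M$. Since $\epsilon$ is at most a negative power of $n$, after a bounded number of steps we have $\tn{M^{(j)}}\le(1+\theta^{-1/2})\|M^{(j)}\|_2\le2^{-j}\|M\|$. So the series of corrections converges. The terms after the first contribute $O(\epsilon\,\theta^{-1/2}\|M\|_2)$ in the norm $|\cdot|$.
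\end{proof}

\section{An almost minimal matrix}\label{sec almost}

The eigenvectors of $A$ are Haar distributed and independent of its eigenvalues. We condition on the eigenvalues. By rigidity \cite{EYY}, the $j$-th eigenvalue is within $O(n^{-2/3}\min(j,n+1-j)^{-1/3})$ of the corresponding quantile of the semicircle law. Consequently
\begin{equation}\label{rig}
|a_1^\sigma|+|\mu_\sigma|\prec s,\qquad \#\{j:a_j^\sigma\le x\}\prec nx^{3/2}\ \ (x\ge s),\qquad a_j^\sigma\asymp(j/n)^{2/3}\ \ (j\ge K).
\end{equation}

Let $U_\sigma$ be the frame of the first $K$ eigenvectors of $2-\sigma A$, and $L_\sigma=U_\sigma^*(2-\sigma A)U_\sigma$. Put $U=[U_+,U_-]$ and $P=UU^*$. Using an independent factor $S$, we realize $U$ as the polar part of a Gaussian matrix $\Gamma=US$.

Let $G_\sigma$ be the inverse of $2-\sigma A$ on $(\ran U_\sigma)^\perp$, extended by zero. We write $G_\sigma^{-1}$ for the restriction of $2-\sigma A$ to that subspace. Put $g_\sigma=\tr(P^\perp G_\sigma)/(n-2K)$. Rigidity gives
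\begin{equation}\label{Gbounds}
\|G_\sigma\|\prec\eta^{-1},\qquad |g_\sigma-1|\prec\eta^{1/2},\qquad \ntr G_\sigma^2\prec\eta^{-1/2}.
\end{equation}
Given $\Gamma$, the law of $P^\perp G_\sigma$ is invariant under the unitaries of $\ran P^\perp$.

The density matrices $\rho^0_\sigma=(\mu_\sigma-L_\sigma)^+/\theta$ satisfy $U_\sigma\rho^0_\sigma U_\sigma^*=T_\sigma/\theta$ and $\|\rho_\sigma^0\|\prec1/k$. For a pair $M=(M_+,M_-)$ in $\HH_K$ write $\hat M=M_+\oplus(-M_-)$. Thus $D_0=-\frac14\xi(U\hat\rho^0U^*)$.

\begin{proposition}\label{ansatz}
There are $D\in\W_0$, numbers $\tau_\sigma$, density matrices $\rho_\sigma\in\HH_K$ and matrices $N_\sigma\ge0$ with $N_\sigma\rho_\sigma=0$. They depend only on $\Gamma$ and on the eigenvalues, and satisfy the following.
\begin{enumerate}
\item $\|D\|\prec\sqrt s$, $\ \|U^*DU\|\prec s$, $\ |D-D_0|\prec s^{7/10}$ and $\ |4D+\xi(U\hat\rho U^*)|\prec s^{1-4\gamma}$.
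\item $L_\sigma-U_\sigma^*(\sigma D+g_\sigma D^2+\sigma g_\sigma^2D^3)U_\sigma=\tau_\sigma+N_\sigma+O(s^2)$.
\item $|D_0|^2=h+O(s^{6/5})$ and $\tau_\sigma=\mu_\sigma-h+O(s^{6/5})$.
\item $\|\rho_\sigma-\rho_\sigma^0\|\prec s^{1/20}/K$ and $N_\sigma\ge L_\sigma-\mu_\sigma-O(s^{6/5})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with $D_1=-\theta\Lambda(\hat\rho^0)$. By Lemmas \ref{chaos} and \ref{fixed}, $\|D_1\|\prec\sqrt s$ and
\[
\Gamma^*D_1\Gamma=-\theta\hat\rho^0+O(\epsilon s),\qquad |D_1|^2=-\tfrac14\tr(\hat\rho^0\Gamma^*D_1\Gamma)=h+O(\epsilon s).
\]
Replacing $\Gamma$ by $U$ changes $D_1$ by $O(\sqrt{sK/n})$ in the norm $|\cdot|$, and turns it into $D_0$. Also $\sigma U_\sigma^*D_1U_\sigma=E_\sigma-\theta\rho_\sigma^0$ with $\|E_\sigma\|\prec\epsilon s$.

Next we adapt the density matrices to $E_\sigma$. Put
\[
\theta\rho_\sigma=(\mu'_\sigma-L_\sigma+E_\sigma)^+,\qquad N_\sigma=(\mu'_\sigma-L_\sigma+E_\sigma)^-,
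\]
with $\mu'_\sigma$ chosen so that $\tr\rho_\sigma=1$. Weyl's inequality gives $|\mu_\sigma'-\mu_\sigma|\le\|E_\sigma\|$. The positive part is Lipschitz for $\|\cdot\|_2$. It also satisfies $2\|X^+-Y^+\|\le\|X-Y\|+\|X^2-Y^2\|^{1/2}$, by \cite[Theorem X.1.1]{bhatia}. Therefore
\[
\theta\|\rho_\sigma-\rho^0_\sigma\|_2\prec\sqrt K\,\epsilon s,\qquad \theta\|\rho_\sigma-\rho^0_\sigma\|\prec\sqrt{\epsilon s\eta}.
\]
This proves (4).

For a pair $M$, let $\lift(M)$ be the element given by Proposition \ref{kashin} for $\hat M$, so that $\sigma U_\sigma^*\lift(M)U_\sigma=M_\sigma$. Put $D_2=D_1-\theta\lift(\rho-\rho^0)$. Then
\[
\sigma U_\sigma^*D_2U_\sigma=E_\sigma-\theta\rho_\sigma,\qquad \|D_2-D_1\|\prec s^{7/10},\qquad |D_2+\theta\Lambda(\hat\rho)|\prec\epsilon^2\sqrt{s\omega}\le s^{1-4\gamma}.
\]

It remains to cancel the nonlinear terms. Let $p_\sigma(x)=g_\sigma x^2+\sigma g_\sigma^2x^3$ and $\Theta_\sigma(B)=U_\sigma^*p_\sigma(B)U_\sigma-\ntr p_\sigma(B)$. By Lemma \ref{net}, $\tn{\Theta_\sigma(B)-\Theta_\sigma(B')}\prec\sqrt s\,\|B-B'\|$ for all $B,B'\in\W_0$ of norm $O(\sqrt s)$. Define
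\[
D_3=D_2-\lift(\Theta(D_2)),\qquad D=D_3-\lift(\Theta(D_3)-\Theta(D_2)).
\]
These two corrections have norms $O(s)$ and $O(s^{3/2})$. Hence
\[
\sigma U_\sigma^*DU_\sigma+\Theta_\sigma(D)=E_\sigma-\theta\rho_\sigma+O(s^2).
\]
Since $L_\sigma-E_\sigma+\theta\rho_\sigma=\mu'_\sigma+N_\sigma$, we get (2) with $\tau_\sigma=\mu'_\sigma-\ntr p_\sigma(D)$. Items (1) and (3) follow from the estimates above and \eqref{Gbounds}.
\end{proof}

In particular $\|\rho_\sigma\|_2^2\le\|\rho_\sigma\|\prec1/k$ and $|\tau_\sigma|\prec s$. When $\sigma$ is fixed we write $u=U_\sigma$ and $D_\sigma=\sigma D$, and we omit the subscript from the other objects. Define
\[
V=GD_\sigma u,\qquad \Psi=u+V,\qquad H=2-\sigma A-D_\sigma-\tau .
\]

\begin{lemma}\label{transfer}
\begin{enumerate}
\item[a)] $\|G^{1/2}DG^{1/2}\|\prec\sqrt{s/\eta}$.
\item[b)] $V=gD_\sigma u+U'J+O(\sqrt{s\eta})$, where $[U,U']$ is a Haar frame with $3K$ columns and $\|J\|\prec\zeta$. In particular $\|V\|\prec\zeta$.
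\item[c)] $\|G^{1/2}DV\|\prec\sqrt s\,\zeta$ and $V^*D_\sigma V=g^2u^*D_\sigma^3u+O(q)$.
\item[d)] $u^*D_\sigma V=g\,u^*D^2u+E'$, where $\|E'\|\prec s\sqrt\eta$ and $\pm E'\le\frac14N+O(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Gamma$, so that $D$ and $N$ are fixed. Note that $\|GP\|\le1$ and $\|PDu\|\prec s$.

a) For dyadic $x\gtrsim\eta$, let $P_x$ be the spectral projection of $P^\perp(2-\sigma A)$ for $(0,x]$. Since $\tr D=0$, \eqref{HW} gives $\|P_xDP_x\|\prec x^{3/4}\sqrt s$. So the block of $G^{1/2}DG^{1/2}$ between two scales $y\le x$ has norm $O((xy)^{-1/2}x^{3/4}\sqrt s)=O(\sqrt{s/\eta})$. The blocks that involve $P$ obey this bound trivially.

b) Write $P^\perp D_\sigma u=XZ$, where $X$ is a frame with $K$ columns in $\ran P^\perp$ and $\|Z\|\prec\sqrt s$. Put $G^\circ=P^\perp(G-g)$ and $\alpha=X^*G^\circ X$. Then
\[
V=gD_\sigma u+G^\circ XZ+O(s),\qquad G^\circ X=X\alpha+X'\alpha',
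\]
where $X'$ is a frame orthogonal to $[U,X]$. By invariance we may take $X'$ Haar distributed in that orthogonal complement. By \eqref{HW} and \eqref{Gbounds},
\[
\|\alpha\|\prec\sqrt{K/n}\,\eta^{-1/4}+K/(n\eta)\prec\sqrt\eta,\qquad \|\alpha'\|^2\le\|X^*(G^\circ)^2X\|\prec\eta^{-1/2}.
\]
With $J=\alpha'Z$ we obtain
\begin{equation}\label{Vdec}
V=gD_\sigma u+X'J+O(\sqrt{s\eta}).
\end{equation}
Realize $X'$ as the polar part of the projection onto $(\ran X)^\perp$ of a Gaussian matrix in $\ran P^\perp$. The polar part $U'$ of that Gaussian matrix is Haar in $\ran P^\perp$, and $\|U'-X'\|\prec\sqrt{K/n}$. Since $\zeta\sqrt{K/n}\asymp\sqrt{s\eta}$, this gives b).

c) For a fixed matrix $Y$ with at most $3K$ columns, \eqref{HW} gives
\[
\|G^{1/2}Y\|\prec\|Y\|,\qquad \|Y^*X'\|\prec\sqrt{K/n}\,\|Y\|,\qquad \|X'^*DX'\|\prec\sqrt{sK/n}.
\]
Expand $V^*D_\sigma V$ using \eqref{Vdec}. Every term other than $g^2u^*D_\sigma^3u$ is $O(s^{3/2}\eta^{1/4})$, which is $O(q)$.

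For the first claim it suffices, by \eqref{Vdec}, to show that $\|G^{1/2}DX'\|\prec\sqrt s$. The component of $DX'$ in $\ran[U,X,X']$ has norm $O(\sqrt{sK/n})$, so it contributes $O(\sqrt s\,\eta^{1/4})$. Now condition also on $G^\circ X$. The remaining component is then fixed. The compression of $G$ to the orthogonal complement of $[U,X,X']$ still has an invariant law, and it has trace $O(n)$ and norm $O(1/\eta)$. So \eqref{HW} bounds this contribution by $O(\sqrt s)$.

d) We have $E'=Z^*\alpha Z+O(s^2)$, so $\|E'\|\prec s\sqrt\eta$. The spectral projection $Q$ of $N$ for $[0,s]$ has rank $O(k)$, by \eqref{rig} and Proposition \ref{ansatz}(4). Applying \eqref{HW} in this smaller dimension,
\[
\|QE'Q\|\prec s\big(\sqrt{k/n}\,\eta^{-1/4}+k/(n\eta)\big)+s^2\prec q .
\]
Cauchy--Schwarz on the other blocks gives $\pm E'\le O(q+s\eta)+\frac s4Q^\perp\le O(q)+\frac14N$.
\end{proof}

\begin{proposition}\label{cert}
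Write a vector as $v=\Psi c+w$, with $c=u^*v$ and $u^*w=0$. For all $v$,
\[
v^*Hv\ge\tfrac12c^*Nc+\tfrac12w^*G^{-1}w-O(q)\|c\|^2 .
\]
Moreover $|\tr(\rho\Psi^*H\Psi)|\prec q$.
\end{proposition}

\begin{proof}
The definition of $V$ gives $(2-\sigma A-D_\sigma)\Psi=u(L-u^*D_\sigma u)-D_\sigma V$. Hence, by Proposition \ref{ansatz}(2), Lemma \ref{transfer} and $s\zeta^2\le q$,
\[
\Psi^*H\Psi=L-u^*D_\sigma u-u^*D_\sigma V-V^*D_\sigma V-\tau(I+V^*V)=N-E'+O(q).
\]
Since $N\rho=0$, the last claim follows from Lemma \ref{transfer}(d).

Next, $w^*H\Psi=-w^*(D_\sigma+\tau)V$, and $\|G^{1/2}(D_\sigma+\tau)V\|^2\prec s\zeta^2\le q$. Finally $w^*Hw\ge(1-o(1))\,w^*G^{-1}w$, by Lemma \ref{transfer}(a) and $|\tau|\,\|G\|\prec s/\eta$. Cauchy--Schwarz on the cross term finishes the proof.
\end{proof}

So $\Psi\rho\Psi^*$ is almost supported on an extreme eigenspace of $A+D$. We now show that the two matrices obtained for $\sigma=\pm$ almost satisfy \eqref{witness}. Put
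\[
\Phi=\Psi\rho^{1/2}/\|\Psi\rho^{1/2}\|_2,\qquad \mathcal E(B)=q+\sqrt q\,|B|+s^{1/5}|B|^2 .
\]
Note that $\|\Psi\rho^{1/2}\|_2^2=1+O(\zeta^2)$.

\begin{lemma}\label{response}
For all $B\in\W$ with $\|B\|\le100$ we have $\|B\Phi\|_2\ge\frac12|B|-O(\sqrt q)$. If moreover $B\in\W_0$, then
\[
\Big|\sum_\sigma\sigma\tr(\Phi_\sigma^*B\Phi_\sigma)\Big|\prec\mathcal E(B),\qquad |\tr(\Phi_\sigma^*B\Phi_\sigma)|\prec\sqrt s\,|B|+\mathcal E(B).
\]
The last two bounds also hold with $\Psi\rho^{1/2}$ in place of $\Phi$.
\end{lemma}

\begin{proof}
Put $X=[U,U']$. Let $F$ be a function of $B$ as in Lemma \ref{net}, with $\|F\|\le100$. That lemma, applied to $DF^*FD$, gives
\begin{equation}\label{FD}
K^{-1/2}\|FDX\|_2\prec\sqrt s\,(|F|+\sqrt s).
\end{equation}
Together with \eqref{unif}, Lemma \ref{transfer}(b) and $K\|\rho\|\prec\omega$, this yields
\begin{equation}\label{BV}
\|BV\rho^{1/2}\|_2\prec\zeta\sqrt\omega\,|B|+s\sqrt\omega+\sqrt{s\eta}\prec s^{1/5}|B|+\sqrt q .
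\end{equation}

Apply Lemma \ref{chaos}(b) to $\Gamma$, with $\rho^0$ placed in the block of $\sigma$; here $\theta\tn{\rho^0}\prec\sqrt s$. By \eqref{unif} and Proposition \ref{ansatz}(4), replacing $(\Gamma,\rho^0)$ by $(U,\rho)$ costs $o(|B|^2)$. Thus $\|Bu\rho^{1/2}\|_2=(1+o(1))|B|$. With \eqref{BV}, the first claim follows.

Let now $B\in\W_0$. We first prove that
\begin{equation}\label{BD}
\tfrac1K\|X^*BDX-\langle B,D\rangle\|_1\prec s|B|+s^{7/4}+s^{1/4}|B|^2 .
\end{equation}
Let $F=\phi(B)$, where $0\le\phi\le1$ is piecewise linear, vanishes on $[-s^{1/4},s^{1/4}]$, and equals $1$ outside twice that interval. Then $|F|\le s^{-1/4}|B|$. Since $\|B(1-F)\|\le2s^{1/4}$, Lemma \ref{net} bounds the contribution of $B(1-F)D$ by $s|B|+s^{7/4}$. For $BFD$, use $|\ntr(BFD)|\prec\sqrt s\,|B||F|$ and $\|X^*BFDX\|_1\le\|BX\|_2\|FDX\|_2$, together with \eqref{unif} and \eqref{FD}. This proves \eqref{BD}.

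By Lemma \ref{transfer}(b) we can write
\begin{equation}\label{Psi}
\Psi=XJ_1+gD_\sigma u+O(\sqrt{s\eta}),\qquad u=XJ_0,\quad \|J_1-J_0\|\prec\zeta,\quad J_1^*J_0=I .
\end{equation}
We expand $\tr(\rho\Psi^*B\Psi)$ accordingly.
\begin{itemize}
\item By \eqref{unif}, the term quadratic in $XJ_1$ differs from $\tr(\rho u^*Bu)$ by $O(\|\rho\|_2\,\zeta\sqrt\theta\,|B|)=O(\sqrt q\,|B|)$.
\item By \eqref{BD}, $K\|\rho\|\prec\omega$ and \eqref{Gbounds}, the cross terms between $XJ_1$ and $gD_\sigma u$ equal $2\langle D_\sigma,B\rangle+O(\mathcal E(B))$.
\item By Lemma \ref{net}, the term quadratic in $gD_\sigma u$ is $O(\omega s|B|+\omega s^2)$.
\item By \eqref{BV}, the terms containing the remainder are $O(\sqrt{s\eta}\,(|B|+\sqrt q))$.
\end{itemize}
Therefore
\[
\tr(\rho\Psi^*B\Psi)=\tr(\rho u^*Bu)+2\sigma\langle D,B\rangle+O(\mathcal E(B)).
\]
Both main terms are $O(\sqrt s\,|B|)$. Their signed sum over $\sigma$ is $\langle\xi(U\hat\rho U^*)+4D,B\rangle$, which is $O(\sqrt q\,|B|)$ by Proposition \ref{ansatz}(1). Normalizing adds an error $O(\zeta^2\sqrt s\,|B|+\mathcal E(B))=O(\mathcal E(B))$.
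\end{proof}

\section{Minimal matrices and their extreme eigenspaces}\label{sec proofs}

\begin{proof}[Proof of Theorem \ref{quant}]
Let $D^\star$ be any minimizer and $\Delta=D^\star-D$. Since $D^\star$ is traceless, $\|D^\star\|\le f(D^\star)+2\|A\|\le4\|A\|$. Put $t_\sigma=2-\tau_\sigma-\lambda_{\max}(\sigma(A+D^\star))$. Then
\[
H_\sigma^\star=H_\sigma-\sigma\Delta-t_\sigma\ge0,\qquad \ker H_\sigma^\star=\cS_\sigma .
\]

\smallskip\noindent\emph{Step 1: the minimizer and the distance.}
Proposition \ref{cert} gives $H_\sigma\ge-O(q)$. So $f(D^\star)\le f(D)$ implies $t_++t_-\ge-O(q)$. Also
\begin{equation}\label{gap}
0\le\tr(\Phi_\sigma^*H_\sigma^\star\Phi_\sigma)=O(q)-\sigma\tr(\Phi_\sigma^*\Delta\Phi_\sigma)-t_\sigma .
\end{equation}
Adding over $\sigma$ and using Lemma \ref{response}, we find that both traces on the left are $O(\mathcal E(\Delta))$, and so is $t_++t_-$.

A positive matrix $B$ satisfies $B^2\le\|B\|B$. Applying this to $H^\star_\sigma$ and to $H_\sigma+O(q)$, we get
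\[
\|(\sigma\Delta+t_\sigma)\Phi_\sigma\|_2^2\le2\|H_\sigma^\star\Phi_\sigma\|_2^2+2\|H_\sigma\Phi_\sigma\|_2^2\prec q+\sqrt q\,|\Delta|+s^{1/5}|\Delta|^2 .
\]
By Lemma \ref{response}, the left side is at least $\frac18|\Delta|^2-O(q)$. Hence
\begin{equation}\label{close}
|\Delta|^2\prec q,\qquad |t_++t_-|\prec q,\qquad |t_\sigma|\prec\sqrt{sq}\le s^{5/4},
\end{equation}
where the last bound comes from \eqref{gap}. Since $\dist(A,\W)=2-\frac12\sum_\sigma(\tau_\sigma+t_\sigma)$, Proposition \ref{ansatz} gives a) and b).

\smallskip\noindent\emph{Step 2: the upper bound for the multiplicity.}
Fix $\sigma$ and put $R=\max(2-\sigma A,s)^{-1}$. Split the spectrum at dyadic scales $x,y\ge s$. By Lemma \ref{chaos}(c) and \eqref{rig},
\[
\|R^{1/2}\Delta R^{1/2}\|_2^2\prec\sum_{x,y}\frac{\theta+n(xy)^{3/2}}{xy}\,|\Delta|^2\prec nq=ks^{\gamma/4}.
\]
So there is a subspace $\mathcal V$ of codimension $O(ks^{\gamma/8})$ on which $|v^*\Delta v|\le s^{\gamma/16}\,v^*R^{-1}v$.

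We have $\max(L,s)\le N+O(s)$ by Proposition \ref{ansatz}(4), and $V^*G^{-1}V=u^*D_\sigma V=O(s)$. Therefore, for $v=\Psi c+w$,
\[
v^*R^{-1}v\le c^*Nc+O(s)\|c\|^2+2w^*G^{-1}w .
\]
Combine this with Proposition \ref{cert}, \eqref{close} and $G^{-1}\gtrsim\eta$. For $v\in\mathcal V$ we get
\[
v^*H^\star v\ge\tfrac14c^*Nc+\tfrac14w^*G^{-1}w-O(s^{1+\gamma/16})\|c\|^2 .
\]
Thus $v\mapsto c$ is injective on $\mathcal V\cap\cS_\sigma$, and $c^*Nc\prec s^{1+\gamma/16}\|c\|^2$ on its image. The min-max principle and Proposition \ref{ansatz}(4) give c).

\smallskip\noindent\emph{Step 3: the witnesses.}
Let $(Y_+,Y_-)$ be a witness. For each sign write $Y^{1/2}=\Psi C+F$, with $C=u^*Y^{1/2}$ and $u^*F=0$. Put $\rho^\star=CC^*$ and $Z=\rho^\star-\rho$. By \eqref{witness}, $\sum_\sigma\tr(Y_\sigma H_\sigma)=t_++t_-=O(q)$. So Proposition \ref{cert} yields
\begin{equation}\label{F}
\tr(F^*G^{-1}F)\prec q,\qquad \|F\|_2^2\prec q/\eta\le\zeta^2 .
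\end{equation}
It follows that $\|Y-u\rho^\star u^*\|_1\prec\zeta$ and $|\tr Z|\prec\zeta^2$. We estimate $Z$ through
\[
z=\max_\sigma\ \sup\{|\tr(MZ_\sigma)|:\ M\in\HH_K,\ \tn M\le1\}.
\]

Choose a sign and a matrix $M$ that attain $z$. By Proposition \ref{kashin} there is $B\in\W_0$ with $\|B\|\prec1$, such that $U^*BU$ equals $M$ in the block of that sign and is zero elsewhere. By \eqref{Psi}, Lemma \ref{net} and $\sqrt{K/\theta}\sqrt{s\eta}\prec\zeta$, for both signs
\[
\tn{\Psi^*B\Psi-u^*Bu-2g\langle D_\sigma,B\rangle}\prec\zeta .
\]
Lemma \ref{response}, applied to $\sqrt q\,B$, gives $|\sum_\sigma\sigma\tr(\rho\Psi^*B\Psi)|\prec\sqrt q$. Subtract this sum from the identity $\sum_\sigma\sigma\tr(Y_\sigma B)=0$. Using \eqref{F} and $\|V\|\prec\zeta$, we obtain
\begin{equation}\label{z}
z\prec\zeta z+\sqrt q+\sqrt s\,\zeta^2+q/\eta+\zeta\sqrt{q/\eta}+\sum_\sigma|\tr(F^*BuC)| .
\end{equation}

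Put $\Xi=u^*BGBu$. By \eqref{F}, $|\tr(F^*BuC)|^2\prec q\tr(\rho^\star\Xi)$. Write $\Xi=\sum_x\Xi_x$ according to the dyadic spectral scales $x\gtrsim\eta$ of $G^{-1}$. Then $\|\Xi_x\|\prec1/x$, and $\tr\Xi_x\prec(\theta+Kx^{3/2})/x$ by Lemma \ref{chaos}(c). Since $\|\Xi_x\|_2^2\le\|\Xi_x\|\tr\Xi_x$,
\[
\tr\Xi\prec K,\qquad \tn\Xi\prec\eta^{-1}+\sqrt{K/\theta}\,\eta^{-1/4}\prec\eta^{-1}.
\]
Hence $\tr(\rho^\star\Xi)\prec\omega+z/\eta$, and the last sum in \eqref{z} is $O(\sqrt{q\omega}+\sqrt{zq/\eta})$.

Solving \eqref{z} for $z$ gives $z\prec\zeta\sqrt{q/\eta}=s^{1/2+7\gamma/8}$. Therefore
\[
\|Z_\sigma\|_1\prec\sqrt{K/\theta}\;z\prec s^{\gamma/8}.
\]
Since $\|\rho-\rho^0\|_1\prec s^{1/20}$, this proves d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Passing to subsequences, we may assume that either Theorem \ref{quant} applies or $m\le n^{1/3-\delta}$ for a fixed $\delta\in(0,1/6)$.

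Assume first that Theorem \ref{quant} applies. By d) and Mirsky's inequality for the trace norm,
\begin{equation}\label{low}
\sum_{j>\operatorname{rank}Y_\sigma}(\mu_\sigma-a_j^\sigma)^+\le s^{c_0}\theta,\qquad\text{and}\qquad \operatorname{rank}Y_\sigma\le\dim\cS_\sigma .
\end{equation}

\smallskip\noindent\emph{Above the threshold.}
Put $k_*=\frac2{3\pi}n\mu^{3/2}$. Then $k_*\to\infty$ and $\theta=\frac25k_*\mu$. By \cite{gustavsson,orourke}, $a^\sigma_{\lceil xk_*\rceil}/\mu\to x^{2/3}$ in probability for each $x>0$. Also $a_1^\sigma/\mu\to0$. We have
\[
\int_0^\infty(y-x^{2/3})^+dx=\tfrac25y^{5/2},\qquad \int_0^1(1-x^{2/3})^2dx=\tfrac8{35}.
\]
By monotonicity, it follows that $\mu_\sigma/\mu\to1$ and $h/\mu\to\frac27$. Now c) gives $\dim\cS_\sigma\le(1+o(1))k_*$, and \eqref{low} gives $\operatorname{rank}Y_\sigma\ge(1-o(1))k_*$. With a), b) and d), this proves (3).

\smallskip\noindent\emph{At the threshold.}
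Let $m/n^{1/3}\to x\in[0,\infty)$, so that $n^{2/3}\theta\to x/(2\beta)$. Omit $\sigma$ from $a_j^\sigma$, and put $b_r=\sum_{j<r}(a_r-a_j)$. The rank $r$ of $T_\sigma$ is the largest integer with $b_r<\theta$, and
\[
r(\mu_\sigma-a_r)=\theta-b_r,\qquad r(a_{r+1}-\mu_\sigma)=b_{r+1}-\theta .
\]
The variables $n^{2/3}b_r$ converge jointly in law to $\sum_{j<r}(\chi_r-\chi_j)$. For $r\ge2$ these limits have no atoms, since the Airy process has correlation functions, and they increase to infinity with $r$.

So the rank of $T_\sigma$ has the stated limit law, which is concentrated at $1$ if $x=0$. Moreover, with probability tending to one, $\mu_\sigma-a_r>s^{c_0}\theta$ and $a_{r+1}>\mu_\sigma+s^{1+c_0}$. Since $s^{c_0}k<1$, c) and \eqref{low} give $\dim\cS_\sigma=r$. This proves (2), and also (1) when $m\ge n^{1/3-o(1)}$.

\smallskip\noindent\emph{Far below the threshold.}
Let $m\le n^{1/3-\delta}$, and now put $s=n^{-2/3}$, so that $\theta\le sn^{-\delta}$. Let $v_\sigma$ be the top unit eigenvector of $\sigma A$. Define
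\[
H_\sigma^\star=\lambda_{\max}(\sigma(A+D^\star))-\sigma(A+D^\star),\qquad t_\sigma=\lambda_{\max}(\sigma(A+D^\star))-\lambda_{\max}(\sigma A).
\]
Then $H_\sigma^\star v_\sigma=(t_\sigma-\sigma D^\star)v_\sigma$ and $t_++t_-\le0$. Lemma \ref{chaos}(b),(c), for a single column, give
\[
|D^\star|^2\le\sum_\sigma\|H^\star_\sigma v_\sigma\|^2(1+o(1))\le C\sum_\sigma v_\sigma^*H_\sigma^\star v_\sigma\prec\sqrt\theta\,|D^\star| .
\]
Thus $|D^\star|^2\prec\theta$. Since $\W$ is spread, $\|W\|^2\prec m|W|^2$ on $\W_0$, so $\|D^\star\|^2\prec m\theta\le n^{-1/3}$.

Let $P_y$ be the spectral projection of $2-\sigma A$ for $(-\infty,y]$, where $y\ge s$. Apply \eqref{HW} to $W^2$, for $W$ in a net of the unit sphere of $\W_0$. This gives
\[
\|D^\star P_y\|^2\prec\theta+(\theta+y^{3/2})\,m\theta\prec\theta+y^{3/2}m\theta .
\]
Put $R=\max(2-\sigma A,s)^{-1}$, and consider the block of $R^{1/2}D^\star R^{1/2}$ between dyadic scales $s\le y\le x$.
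\begin{itemize}
\item If $xy\le s$, Lemma \ref{chaos}(c) bounds its squared norm by $O((\theta/s)^2+m\sqrt s)$.
\item If $xy>s$, then $x>n^{-1/3}$, and the last display bounds its squared norm by $O(\theta/s+m\theta x^{-1/2})$.
\end{itemize}
Both are $O(n^{-\delta})$. Hence
\[
\pm D^\star\le n^{-\delta/3}R^{-1}\le n^{-\delta/3}\big(2-\sigma A+O(s)\big).
\]
By the min-max principle, $D^\star$ moves the two largest eigenvalues of $\sigma A$ by $o(n^{-2/3})$. Their distance, multiplied by $n^{2/3}$, converges in law to $\chi_2-\chi_1>0$. So $\dim\cS_\sigma=1$ with probability tending to one.
\end{proof}

\begin{remark}
The theorems do not cover $m=n^{2-o(1)}$, where $s$ is no longer polynomially small. The proof uses the Haar distribution of the eigenvectors throughout, so it does not apply to Wigner matrices with non-Gaussian entries.
\end{remark}

\end{document}
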